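\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\nabla^{\intercal}}
\newcommand{\done}{\hfill\rule{.125in}{.125in}\medskip}

\begin{document}

\begin{center}
{\LARGE Necessary and Sufficient Conditions\\[4pt] for the Existence of Equilibrium Flows}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract~~}
Galichon, Samuelson and Vernet (2022) gave sufficient conditions for an equilibrium flow to exist. We give a necessary and sufficient condition, for any finite network with continuous, strictly increasing connection functions. Loops may be profitable at some prices, and the connection functions need not be onto. The condition comes from a nonlinear version of the Hall--Ore deficiency formula, which holds on each connected component of the set of prices that leave no positive rent.

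{\small\tableofcontents}

\section{Introduction}

The equilibrium flow problem of Galichon, Samuelson and Vernet \cite{GSVa} asks for prices at which given supplies can be shipped to given demands along zero-rent arcs, while no arc earns a positive rent. In \cite{GSVb}, they establish existence under three assumptions: a Hall-type feasibility condition holds, every node can reach a node with positive demand, and every loop is strictly unprofitable at every price. Their proof also uses that each connection function maps onto $\R$, and Remark \ref{rem:bounded} shows that this cannot simply be omitted. Of these four conditions, only the first is necessary. The third excludes any loop whose connection functions are affine with slopes that do not multiply to one, as happens under proportional taxes.

This paper determines exactly when an equilibrium exists, assuming only a finite network and continuous, strictly increasing connection functions. Consider a connected component of the set of prices that leave no positive rent. Theorem \ref{thm:main} shows that the least mass left unshipped at such prices equals the largest violation among finitely many inequalities, which generalize those of Hall \cite{Hall} and Ore \cite{Ore}. An equilibrium exists if and only if some component has no violation.

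Two more explicit results follow. By Theorem \ref{thm:tails}, feasibility suffices if the connection functions are unbounded above and loops are weakly unprofitable at all sufficiently high prices. This already contains the theorem of \cite{GSVb} for onto connection functions. By Theorem \ref{thm:pairs}, a component supports every balanced pattern of supplies and demands if and only if it passes one test for each ordered pair of nodes.

Other existence results with imperfectly transferable utility cover complete bipartite markets (Alkan, Demange and Gale \cite{ADG}, N\"oldeke and Samuelson \cite{NS}) and networks of indivisible trades that agents may decline (Fleiner, Jagadeesan, Jank\'o and Teytelboym \cite{FJJT}). These give sufficient conditions, and we know of no earlier exact criterion for equilibrium flows. Our proof draws on two established ideas. The first is rationing at price bounds, due to Dr\`eze \cite{Dreze} and developed for matching markets in \cite{TY,AS,Herings}. The second is to compare two price vectors by sorting nodes according to which price is higher, as in Demange and Gale \cite{DG} and in \cite{GSVa}.

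\section{Equilibrium Flow Problem}

The model is that of \cite{GSVa,GSVb}.

\subsection{Formulation}

\paragraph{Network.} We are given a finite set $\Z$ of nodes and a set $\A$ of directed arcs $xy$, with $x\ne y$. The arc $xy$ \emph{leaves} a set $B\subseteq\Z$ if $x\in B$ and $y\notin B$, and \emph{enters} $B$ if $x\notin B$ and $y\in B$. A \emph{path} is a sequence $(x_0,\dots,x_k)$ of distinct nodes, $k\ge0$, with every $x_ix_{i+1}\in\A$. A \emph{loop} at $x$ is defined in the same way, except that $k\ge2$ and $x_0=x_k=x$.

\paragraph{Prices, connection functions.} Each arc has a continuous, strictly increasing \emph{connection function} $G_{xy}:\R\to\R$. At prices $p\in\R^\Z$, the rent on $xy$ has the sign of $G_{xy}(p_y)-p_x$. For a path or loop $\pi=(x_0,\dots,x_k)$, put $G_\pi=G_{x_0x_1}\circ\dots\circ G_{x_{k-1}x_k}$, the identity if $k=0$. Let
\[
\tilde G_{xy}(t)=\max\{G_\pi(t):\pi\text{ is a path from $x$ to $y$}\},
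\]
with value $-\infty$ when there is no such path. Since paths do not repeat nodes, the maximum is over a finite set.

\paragraph{Exiting flow, internal flow.} Write $q(B)=\sum_{z\in B}q_z$. An \emph{exiting flow} is a vector $q\in\R^\Z$ with $q(\Z)=0$. Its \emph{sources} are the nodes with $q_z<0$ and its \emph{targets} are those with $q_z>0$. For an internal flow $\mu\in\R_+^\A$, the net inflow at $z$ is $(\dv\mu)_z=\sum_{xz\in\A}\mu_{xz}-\sum_{zy\in\A}\mu_{zy}$. Thus $(\dv\mu)(B)$ is the flow entering $B$ minus the flow leaving $B$. We say that $\mu$ is \emph{carried} by $T\subseteq\A$ if it vanishes outside $T$.

\subsection{Equilibrium}

The prices that leave no positive rent, and the \emph{tight} arcs at such prices, are
\[
P=\{p:p_x\ge G_{xy}(p_y)\ \ \forall xy\in\A\},\qquad
T(p)=\{xy\in\A:p_x=G_{xy}(p_y)\}.
\]

\begin{definition}[{\bf Equilibrium}]
The triple $(q,\mu,p)$ is an equilibrium if $\dv\mu=q$, $p\in P$, and $\mu$ is carried by $T(p)$. If also $p\in K$, we say that $q$ has an equilibrium in $K$.
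\end{definition}

The set $P$ is closed. By monotonicity it is a sublattice: it contains the coordinatewise minimum $p\wedge p'$ and maximum $p\vee p'$ of any two of its elements. For $p\in P$ and a path $\pi$ from $x$ to $y$, strict monotonicity gives
\begin{equation}\label{eq:path}
p_x\ge G_\pi(p_y),\quad\text{with equality if and only if all arcs of $\pi$ are tight.}
\end{equation}

\section{Existence of Equilibrium}

\subsection{Feasibility Conditions}

A set of nodes is \emph{$T$-retaining} if no arc of $T$ leaves it. Define
\[
\delta_T(q)=\max\{-q(B):B\text{ is $T$-retaining}\}\ \ge\ 0.
\]
We call $q$ \emph{feasible} if $\delta_\A(q)=0$. This is Assumption 1 of \cite{GSVb}.

A flow $\mu\ge0$ is a \emph{partial flow} for $q$ if its \emph{residual} $r=q-\dv\mu$ has $r_z$ weakly between $0$ and $q_z$ at every node. Its \emph{shortfall} is the unmet demand $\sum_z\max\{r_z,0\}$. Since $r(\Z)=0$, this is also the unshipped supply. We need the following form of the max-flow min-cut theorem \cite{FF}.

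\begin{lemma}\label{lem:cut}
Let $\mu^0$ be a partial flow carried by $T$, with residual $r^0$. There are a partial flow $\mu$ carried by $T$, with residual $r$, and a $T$-retaining set $B$ such that:

[\ref{lem:cut}.1] Each $r_z$ lies weakly between $0$ and $r^0_z$.

[\ref{lem:cut}.2] $\{r<0\}\subseteq B\subseteq\Z\setminus\{r>0\}$, and $\mu$ vanishes on the arcs entering $B$.

[\ref{lem:cut}.3] The shortfall of $\mu$ is $\delta_T(q)$, and no partial flow carried by $T$ has a smaller one.
\end{lemma}

\paragraph{Proof.}
The flows carried by $T$ that satisfy [\ref{lem:cut}.1] form a nonempty polyhedron, on which the shortfall is linear and nonnegative. Let $\mu$ minimize it, with value $s$. Let $B$ be the set of nodes reachable from $\{r<0\}$ by moving forward along arcs of $T$ and backward along arcs with positive flow. If $B$ met $\{r>0\}$, sending a small amount along such a route would reduce $s$. This gives [\ref{lem:cut}.2], and hence $q(B)=r(B)=-s$.

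If $B'$ is $T$-retaining and $\mu'$ is any partial flow carried by $T$, with residual $r'$ and shortfall $s'$, then $q(B')\ge r'(B')\ge-s'$. Hence $s\le\delta_T(q)\le s'$, which gives [\ref{lem:cut}.3].
\done

Taking $\mu^0=0$, we see that $q$ is feasible exactly when $q=\dv\mu$ for some $\mu\ge0$, and that $p\in P$ is an equilibrium price exactly when $\delta_{T(p)}(q)=0$.

\subsection{Profitability and Price Regions}

We make no assumption about loops. Instead, we record the prices at which they are unprofitable:
\[
S_z=\{t\in\R:G_\lambda(t)\le t\text{ for every loop $\lambda$ at $z$}\}.
\]
This set is closed, and every $p\in P$ has $p_z\in S_z$. The loop assumption of \cite{GSVb} implies $S_z=\R$. For linear inequalities, the use of loops to bound individual variables goes back to Shostak \cite{Shostak}.

For $a\in\R^\Z$, define $\hat a_x=\max_y\tilde G_{xy}(a_y)$. The map $a\mapsto\hat a$ is continuous and nondecreasing, and $\hat a\ge a$.

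\begin{lemma}\label{lem:hat}
If $a\le p$ and $p\in P$, then $\hat a\le p$. If $\hat a_z\in S_z$ for every $z$, then $\hat a\in P$.
\end{lemma}

\paragraph{Proof.}
The first claim follows from \eqref{eq:path}. For the second, take $xy\in\A$ and write $\hat a_y=G_\pi(a_w)$, where $\pi$ is a path from $y$ to $w$. If $\pi$ avoids $x$, then $xy$ followed by $\pi$ is a path, and so $G_{xy}(\hat a_y)\le\hat a_x$. Otherwise, $xy$ followed by $\pi$ splits into a loop $\lambda$ at $x$ and a path $\rho$ from $x$ to $w$. Then
\[
G_{xy}(\hat a_y)=G_\lambda(G_\rho(a_w))\le G_\lambda(\hat a_x)\le\hat a_x.
\]
\done

\begin{definition}[{\bf Region}]
A region is a nonempty set $K=P\cap W$, where $W=\prod_zW_z$ and each $W_z$ is an interval contained in $S_z$.
\end{definition}

The intervals need not be closed or bounded, and may be single points. A region is a sublattice, so a compact region has a least and a greatest element. We write $K_z=\{p_z:p\in K\}$.

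\begin{lemma}\label{lem:components}
Every region is connected. The connected components of $P$ are the regions obtained by taking each $W_z$ to be a connected component of $S_z$.
\end{lemma}

\paragraph{Proof.}
Let $p\le p'$ lie in a region $K=P\cap W$. As $a$ moves along the segment from $p$ to $p'$, Lemma \ref{lem:hat} shows that $\hat a$ stays in the box $[p,p']\subseteq W$, and therefore in $K$. It moves continuously from $p$ to $p'$. Two arbitrary points of $K$ are joined through their maximum. Conversely, a connected subset of $P$ projects into a single component of each $S_z$.
\done

In particular, if $P$ is nonempty and each $S_z$ is an interval, then $P$ is itself a region. The sets $S_z$ are intervals under the assumptions of \cite{GSVb}, and also whenever all connection functions are convex.

\subsection{The Existence Result}

Suppose a set $B$ has excess supply and no tight arc leaves it. This need not rule out equilibrium, because prices might fall inside $B$ or rise outside it. We therefore keep track of nodes $F$ whose prices can fall no further, and nodes $C$ whose prices can rise no further.

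\begin{definition}[{\bf Hall Test}]\label{def:test}
A Hall test for a region $K$ is a quadruple $\tau=(T,B,F,C)$, where $T\subseteq\A$, the set $B$ is $T$-retaining, $F\subseteq B\subseteq\Z\setminus C$, and there is a sequence $p^n\in K$ with $T(p^n)=T$ such that every $p'\in K$ satisfies
\begin{equation}\label{eq:test}
p^n\le p'\text{ on }F\quad\text{and}\quad p^n\ge p'\text{ on }C\qquad\text{for all large }n.
\end{equation}
A set $D$ is admissible for $\tau$ if $F\subseteq D\subseteq\Z\setminus C$ and every arc of $T$ that enters $D$ also enters $B$. The value of the test is
\[
h_\tau(q)=\max\{q(D):D\text{ is admissible for }\tau\}.
\]
\end{definition}

The set $B$ itself is admissible. A region has finitely many tests, and they do not depend on $q$. If $K$ is compact, with least element $\ell$ and greatest element $u$, the sequence can be replaced by one vector $p\in K$ with $T(p)=T$, $p=\ell$ on $F$ and $p=u$ on $C$.

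\begin{theorem}\label{thm:main}
Let the network be finite and the connection functions continuous and strictly increasing. For every region $K$ and exiting flow $q$,
\begin{equation}\label{eq:minmax}
\min_{p\in K}\ \delta_{T(p)}(q)\ =\ \max\{-h_\tau(q):\tau\text{ is a Hall test for }K\}.
\end{equation}
Hence $q$ has an equilibrium in $K$ if and only if $h_\tau(q)\ge0$ for every Hall test for $K$. It has an equilibrium if and only if this holds for some connected component $K$ of $P$.
\end{theorem}

The left side of \eqref{eq:minmax} is the least mass that must remain unshipped at prices in $K$. When $P$ is connected, nonexistence can always be proved by exhibiting one failed test. Appendix \ref{app} discusses the search among several components. Since a nonempty intersection of a region with a product of intervals is a region, the theorem also covers price floors and ceilings.

The next result identifies cases in which feasibility is the only obstacle.

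\begin{theorem}\label{thm:tails}
In the setting of Theorem \ref{thm:main}:

[\ref{thm:tails}.1] If every $G_{xy}$ is unbounded above and every $S_z$ contains all sufficiently high prices, then every feasible $q$ has an equilibrium.

[\ref{thm:tails}.2] The same holds if every $G_{xy}$ is unbounded below and every $S_z$ contains all sufficiently low prices.

[\ref{thm:tails}.3] Let every $G_{xy}$ be onto. Then $S_z=\R$ for all $z$ if and only if, for every feasible $q$, node $o$ and $t\in\R$, there is an equilibrium $(q,\mu,p)$ with $p_o=t$.
\end{theorem}

For example, [\ref{thm:tails}.1] applies on every network when $G_{xy}(t)=\beta_{xy}t-c_{xy}$, with $0<\beta_{xy}<1$ and $c_{xy}\in\R$. With these functions, the assumptions of \cite{GSVb} fail as soon as there is a loop. For complete bipartite networks, the freedom to prescribe one price in [\ref{thm:tails}.3] is due to \cite{NS}.

Our third result needs no condition at high or low prices. Let $e_z$ be the unit vector at $z$. For $x\ne y$, say that $x$ \emph{can serve} $y$ in $K$ if $\tilde G_{xy}(t)\in K_x$ for some $t\in K_y$. When $K$ is compact, we have $K_z=[\ell_z,u_z]$ and $\tilde G_{xy}(u_y)\le u_x$, so this is the inequality
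\begin{equation}\label{eq:serve}
\ell_x\le\tilde G_{xy}(u_y).
\end{equation}

\begin{theorem}\label{thm:pairs}
In the setting of Theorem \ref{thm:main}, let $K$ be a region.

[\ref{thm:pairs}.1] For $x\neq y$, the exiting flow $e_y-e_x$ has an equilibrium in $K$ if and only if $x$ can serve $y$ in $K$.

[\ref{thm:pairs}.2] If every source of $q$ can serve every target of $q$ in $K$, then $q$ has an equilibrium in $K$. Hence all exiting flows have equilibria in $K$ if and only if every node can serve every other node in $K$.

[\ref{thm:pairs}.3] All feasible exiting flows have equilibria in $K$ if and only if the feasible exiting flows in $\{-1,0,1\}^\Z$ do.
\end{theorem}

\begin{remark}[{\bf Hall's marriage theorem}]
Let every $G_{xy}$ be the identity and let $K=P$. A constant price makes all arcs tight, so the left side of \eqref{eq:minmax} is the least shortfall of any partial flow. If $B$ is $\A$-retaining, the prices equal to $-n$ on $B$ and $n$ elsewhere give a test with $F=B$ and $C=\Z\setminus B$. Its value is $q(B)$, and tests of this kind attain the maximum. On a bipartite network with unit supplies and demands, \eqref{eq:minmax} is thus Ore's deficiency version of Hall's theorem.
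\end{remark}

\begin{remark}[{\bf Linear inequalities do not suffice}]\label{rem:bounded}
Take nodes $x_1,x_2,y_0,y_1,y_2$ and four arcs, with
\[
G_{x_1y_0}(t)=\exp(t),\qquad G_{x_1y_1}(t)=G_{x_2y_1}(t)=t,\qquad G_{x_2y_2}(t)=-\exp(-t).
\]
List coordinates in the order just given, and let $q=(-2,-1,1,1,1)$. There are no loops, and the three numbered assumptions of \cite{GSVb} hold.

Every $p\in P$ has $p_{x_1}>0$. The prices $p^n=(1/n,1/n,-\log n,1/n,n)$ therefore give a test for $P$ with $T=\A\setminus\{x_2y_2\}$, $B=\Z\setminus\{y_2\}$, $F=\{x_1\}$ and $C=\{y_2\}$. An admissible set containing $y_1$ must contain $x_2$, so the value is $-1$. Thus $q$ has no equilibrium.

Yet $q$ is the sum of $e_{y_0}-e_{x_1}$, $e_{y_1}-e_{x_1}$ and $e_{y_2}-e_{x_2}$. The first two have equilibria at $p^n$, and the third at $(1,-1,0,-1,0)$. The cone of exiting flows that have equilibria is thus not convex, and no system of linear inequalities in $q$ describes it. This explains the maximum in the definition of $h_\tau$.
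\end{remark}

\begin{remark}[{\bf Loops profitable at both high and low prices}]
Take nodes $1,2,3,4$ and six arcs. Let $G_{12}$, $G_{23}$ and $G_{34}$ be the identity, and let
\[
G_{21}(t)=(t+1)/2,\qquad G_{32}(t)=t-1,\qquad G_{43}(t)=2t-\theta.
\]
The loop $(2,1,2)$ is profitable below $1$, and the loop $(3,4,3)$ is profitable above $\theta$. The set $P$ is nonempty exactly when $\theta\ge0$. It is then a compact region, with $\ell=(1,1,0,-\theta)$ and $u=(2\theta+1,\theta+1,\theta,\theta)$. The arcs $21$, $32$ and $43$ are tight at $\ell$, so $x$ can serve $y$ whenever $x>y$. For $x<y$, condition \eqref{eq:serve} reads $\ell_x\le u_y$. Hence every exiting flow has an equilibrium if and only if $\theta\ge1$.
\end{remark}

Sections \ref{sec:weak} and \ref{sec:strong} prove the two inequalities in \eqref{eq:minmax}. The remaining claims of Theorem \ref{thm:main} then follow from Lemmas \ref{lem:cut} and \ref{lem:components}. Sections \ref{sec:tails} and \ref{sec:pairs} prove Theorems \ref{thm:tails} and \ref{thm:pairs}.

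\subsection{Hall Tests and Shortfalls}\label{sec:weak}

For $p,p'\in P$, let $\sigma_z\in\{-1,0,1\}$ be the sign of $p'_z-p_z$. If $xy\in T(p)$, then $p'_x-p_x\ge G_{xy}(p'_y)-G_{xy}(p_y)$. If $xy\in T(p')$, the reverse inequality holds. By strict monotonicity,
\begin{equation}\label{eq:sign}
xy\in T(p)\implies\sigma_x\ge\sigma_y,\qquad
xy\in T(p')\implies\sigma_x\le\sigma_y.
\end{equation}

\begin{lemma}\label{lem:weak}
If $\tau$ is a Hall test for $K$ and $p'\in K$, then $\delta_{T(p')}(q)\ge-h_\tau(q)$.
\end{lemma}

\paragraph{Proof.}
Choose $p=p^n$ so that the inequalities in \eqref{eq:test} hold, and put
\[
D=\{\sigma=1\}\cup\big(\{\sigma=0\}\cap B\big).
\]
Then $F\subseteq D\subseteq\Z\setminus C$.

Suppose $xy\in T$ enters $D$. Then $\sigma_x\le0\le\sigma_y$, and \eqref{eq:sign} forces both signs to be zero. So $x\notin B$ and $y\in B$. This shows that $D$ is admissible.

Suppose $xy\in T(p')$ leaves $D$. Then $\sigma_x\ge0\ge\sigma_y$, and again both signs are zero. The arc is then also tight at $p$, and it leaves $B$, which is impossible. So $D$ is $T(p')$-retaining.

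It follows that $-\delta_{T(p')}(q)\le q(D)\le h_\tau(q)$.
\done

\subsection{Rationed Flows}\label{sec:strong}

For the reverse inequality, we construct a flow that leaves supply unshipped only at price floors, and demand unmet only at price ceilings.

\begin{lemma}\label{lem:ration}
Let $\ell\le u$ belong to a region $K$, and let $q$ be an exiting flow. There are $p\in K\cap[\ell,u]$, a partial flow $\mu$ carried by $T(p)$, and a $T(p)$-retaining set $B$, satisfying [\ref{lem:cut}.2] and [\ref{lem:cut}.3] for $T=T(p)$, such that the residual satisfies
\begin{equation}\label{eq:ration}
r_z<0\implies p_z=\ell_z,\qquad r_z>0\implies p_z=u_z.
\end{equation}
\end{lemma}

\paragraph{Proof.}
For an integer $k\ge1$ and any $p$ in the box $[\ell,u]$, set
\[
\mu_{xy}(p)=k\max\{G_{xy}(p_y)-p_x,0\},\qquad r(p)=q-\dv\mu(p).
\]
Send $p$ to the coordinatewise projection of $p+r(p)$ onto $[\ell,u]$. By Brouwer's theorem, this map has a fixed point $p^k$. Let $\mu^k$ and $r^k$ be the associated flow and residual. The fixed point property gives \eqref{eq:ration} for $(p^k,r^k)$. We proceed in three steps.

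\begin{enumerate}
\item \emph{The flow $\mu^k$ is a partial flow.} Suppose $r^k_z>0$. Since $u\in P$, every arc $zy$ has $p^k_z=u_z\ge G_{zy}(u_y)\ge G_{zy}(p^k_y)$. No flow leaves $z$, and so $r^k_z\le q_z$. Suppose $r^k_z<0$. Since $\ell\in P$, every arc $xz$ has $p^k_x\ge\ell_x\ge G_{xz}(\ell_z)=G_{xz}(p^k_z)$. No flow enters $z$, and so $r^k_z\ge q_z$.

\item \emph{The flows $\mu^k$ are uniformly bounded.} If $\mu^k$ were positive on every arc of a loop $\lambda$ at $x$, we would have $p^k_x<G_\lambda(p^k_x)$. This is impossible, because $[\ell_x,u_x]\subseteq W_x\subseteq S_x$. So $\mu^k$ is a sum of flows along paths, each running from a node with net outflow to a node with net inflow. By Step 1, no entry of $\mu^k$ exceeds the total supply $M=\sum_z\max\{-q_z,0\}$.

\item \emph{Passing to the limit.} Let $(p,\mu^0)$ be the limit of a subsequence of $(p^k,\mu^k)$. Since $G_{xy}(p^k_y)-p^k_x\le M/k$, we have $p\in P\cap[\ell,u]\subseteq K$. If $\mu^0_{xy}>0$, then eventually $G_{xy}(p^k_y)>p^k_x$ along the subsequence, so $xy\in T(p)$. The limit $\mu^0$ is a partial flow. It satisfies \eqref{eq:ration}, since a nonzero limiting residual eventually has the same sign as $r^k_z$.
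\end{enumerate}

Now apply Lemma \ref{lem:cut} to $\mu^0$ and $T(p)$. Property [\ref{lem:cut}.1] preserves \eqref{eq:ration}.
\done

\begin{lemma}\label{lem:strong}
For every region $K$ and exiting flow $q$, there are a Hall test $\tau=(T,B,F,C)$ and a partial flow $\mu$ carried by $T$ such that $F=\{r<0\}$, $C=\{r>0\}$, $\mu$ vanishes on the arcs entering $B$, and the shortfall of $\mu$ is $\delta_T(q)$. For this test, $h_\tau(q)\le-\delta_T(q)$.
\end{lemma}

\paragraph{Proof.}
For each $z$, choose a sequence in $K$ whose $z$-coordinate tends to $\inf K_z$, taking it constant if the infimum is attained. Do the same for $\sup K_z$. Let $\ell^n$ and $u^n$ be the coordinatewise minimum and maximum of the first $n$ terms of all these sequences. They belong to $K$, and each $p'\in K$ lies in $[\ell^n,u^n]$ for all large $n$.

Apply Lemma \ref{lem:ration} to $\ell^n\le u^n$, obtaining $p^n$, $\mu^n$, $r^n$ and $B^n$. Pass to a subsequence on which
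\[
\big(T(p^n),\,B^n,\,\{r^n<0\},\,\{r^n>0\}\big)
\]
is a constant $\tau=(T,B,F,C)$. By \eqref{eq:ration}, this is a Hall test. Let $\mu$ be any flow in the subsequence.

Let $D$ be admissible. An arc of $T$ entering $D$ enters $B$, and so carries no flow. Hence $(\dv\mu)(D)\le0$. Since $D$ contains $F$ and misses $C$, we obtain $q(D)\le r(D)=-\delta_T(q)$.
\done

In Lemma \ref{lem:strong}, $T=T(p)$ for some $p\in K$. Together with Lemma \ref{lem:weak}, this completes the proof of Theorem \ref{thm:main}.\done

\subsection{High, Low and Prescribed Prices}\label{sec:tails}

\paragraph{Proof of Theorem \ref{thm:tails}.}
Let $q$ be feasible and let $K$ be a region, to be chosen in each case. Take $\tau$ and $\mu$ from Lemma \ref{lem:strong}. Since $r(\Z)=0$, we have an equilibrium in $K$ if either $F$ or $C$ is empty. Pass to a subsequence of the prices $p^n$ of the test on which every coordinate converges in $[-\infty,+\infty]$, and put
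\[
L=\{z:\lim p^n_z=-\infty\},\qquad R=\{z:\lim p^n_z<+\infty\}.
\]
By \eqref{eq:test}, $F\subseteq R$ and $C\cap L=\emptyset$. We first establish two facts.

\begin{enumerate}
\item[(a)] \emph{If all $G_{xy}$ are unbounded above, then $C\subseteq R$.} If $xy\in\A$ and $y\notin R$, then $p^n_x\ge G_{xy}(p^n_y)\to+\infty$. So $R$ is $\A$-retaining. If $xy\in T$ and $y\in R$, then $p^n_x=G_{xy}(p^n_y)$ is bounded above. So no arc of $T$ enters $R$. Thus $0\le q(R)=r(R)=-r(\Z\setminus R)$. As $r\ge0$ outside $R$, it vanishes there.

\item[(b)] \emph{If all $G_{xy}$ are unbounded below, then $F\cap L=\emptyset$.} If $xy\in\A$ and $x\in L$, then $G_{xy}(p^n_y)\to-\infty$, so $y\in L$. If $xy\in T$ and $y\in L$, then $p^n_x=G_{xy}(p^n_y)\to-\infty$. So $L$ is $\A$-retaining and no arc of $T$ enters it. Thus $0\le q(L)=r(L)$. As $r\le0$ on $L$, it vanishes there.
\end{enumerate}

For [\ref{thm:tails}.1], take every $W_z=[t_0,\infty)\subseteq S_z$. If $a$ is the constant vector $t\ge t_0$, then $\hat a\in K=P\cap W$ by Lemma \ref{lem:hat}. So $K$ is a region and each $K_z$ is unbounded above. Then \eqref{eq:test} gives $C\cap R=\emptyset$, and (a) gives $C=\emptyset$.

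For [\ref{thm:tails}.2], take every $W_z=(-\infty,t_0]\subseteq S_z$. If $a$ is the constant vector $t$, all coordinates of $\hat a$ tend to $-\infty$ with $t$. So $\hat a\in K$ for low $t$, and each $K_z$ is unbounded below. Then \eqref{eq:test} gives $F\subseteq L$, and (b) gives $F=\emptyset$.

For [\ref{thm:tails}.3], an equilibrium with $p_o=t$ requires $t\in S_o$, which proves one direction. For the other, take $W_o=\{t\}$ and $W_z=\R$ for $z\ne o$. Let $a^j$ equal $t$ at $o$ and $-j$ elsewhere. For large $j$ we have $\hat a^j_o=t$, so $\hat a^j\in K$ and $K$ is a region. Suppose that $x\in F$ and $y\in C$.

If there were no path from $x$ to $o$, then $\hat a^j_x\to-\infty$, and \eqref{eq:test} would give $x\in L$, contrary to (b). So there is such a path, and $\hat a^j_x=\tilde G_{xo}(t)$ for large $j$. Hence $p^n_x\le\tilde G_{xo}(p^n_o)$ for large $n$. By \eqref{eq:path}, $T$ contains a path from $x$ to $o$.

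Next suppose $y\ne o$, and let $b$ satisfy $\tilde G_{oy}(b)\le t$. Let $a$ be $a^j$ with its $y$-coordinate replaced by $b$. For large $j$ we have $\hat a\in K$ and $\hat a_y\ge b$, so $p^n_y\ge b$ for large $n$. If there were no path from $o$ to $y$, every $b$ would qualify, contrary to (a). So $\tilde G_{oy}$ is an increasing bijection of $\R$, and we can choose $b$ with $\tilde G_{oy}(b)=t$. Then $p^n_o\le\tilde G_{oy}(p^n_y)$ for large $n$, and $T$ contains a path from $o$ to $y$. This is trivially true if $y=o$ as well.

Since $B$ is $T$-retaining and contains $x$, it contains $y$. This contradicts $B\cap C=\emptyset$.
\done

\subsection{Unit Flows}\label{sec:pairs}

\paragraph{Proof of Theorem \ref{thm:pairs}.}
For [\ref{thm:pairs}.1], an equilibrium flow for $e_y-e_x$ contains a path from $x$ to $y$, so $p_x=\tilde G_{xy}(p_y)$ by \eqref{eq:path}. Conversely, suppose that $p,p'\in K$ have $p_y=t$ and $p'_x=\tilde G_{xy}(t)$. Let $m=p\wedge p'$, and let $a$ be $m$ with its $y$-coordinate replaced by $t$. Lemma \ref{lem:hat} gives $m\le a\le\hat a\le p$, and hence $\hat a\in K$ and $\hat a_y=t$. For $w\ne y$,
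\[
\tilde G_{xw}(a_w)=\tilde G_{xw}(m_w)\le m_x\le\tilde G_{xy}(t).
\]
So $\hat a_x=\tilde G_{xy}(\hat a_y)$. By \eqref{eq:path}, some path from $x$ to $y$ is tight at $\hat a$, and we send one unit along it.

For the other two parts, suppose $q$ has no equilibrium in $K$. Take $\tau$ and $\mu$ from Lemma \ref{lem:strong}. Then $F$ is a nonempty set of sources and $C$ is a nonempty set of targets.

If $x\in F$ and $y\in C$, every admissible set contains $x$ and omits $y$, so $h_\tau(e_y-e_x)=-1$. By Theorem \ref{thm:main} and [\ref{thm:pairs}.1], $x$ cannot serve $y$. This proves [\ref{thm:pairs}.2].

Now suppose also that $q$ is feasible. Let $V$ be the set of nodes reachable from $F$ by moving forward along arcs of $\A$ and backward along arcs on which $\mu>0$. Then $V$ is $\A$-retaining and no flow enters it, so $r(V)=q(V)\ge0$. Hence $V$ meets $C$. Choose such a route, without repeated nodes, from some $x\in F$ to some $y\in C$. Let $\nu^+$ and $\nu^-$ be the indicator vectors of its forward and backward arcs, and put
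\[
q'=\dv\nu^+=\dv\nu^-+e_y-e_x.
\]
The forward arcs form node-disjoint paths, so $q'$ is feasible and lies in $\{-1,0,1\}^\Z$. The backward arcs lie in $T$ and do not enter $B$, so they enter no admissible set. Therefore $h_\tau(q')\le-1$, and $q'$ has no equilibrium in $K$. This proves [\ref{thm:pairs}.3].
\done

\appendix

\section{Appendix: Several Components}\label{app}

Suppose we seek an equilibrium for $q$ in a compact box $J=\prod_zJ_z$ that meets $P$, and that each $S_z\cap J_z$ has a finite number $N_z$ of components. There are $\prod_zN_z$ ways to choose one component at each node. We show that at most $1+\sum_z(N_z-1)$ regions need to be examined, because a failure in one region tells us where to look next. Ascending searches of this general kind are familiar in matching markets; see, for example, \cite{CDG}.

Let $\ell\in P\cap J$ be a lower bound on all equilibrium prices in $J$. Initially, $\ell$ is the least element of $P\cap J$. Let $b_z$ be the upper endpoint of the component of $S_z\cap J_z$ that contains $\ell_z$. Then $K=P\cap[\ell,b]$ is a compact region, with least element $\ell$ and some greatest element $u$. Apply Lemma \ref{lem:ration} to obtain $p$, $\mu$, $r$ and $B$. If $r=0$, we have an equilibrium. Otherwise, choose $y$ with $r_y>0$.

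\begin{lemma}\label{lem:up}
Every equilibrium $(q,\mu',p')$ with $p'\ge\ell$ has $p'_y>u_y$.
\end{lemma}

\paragraph{Proof.}
Let $\sigma$ be the sign of $p'-p$, and let $U=\{\sigma=-1\}$. Since $p'\ge\ell$, \eqref{eq:ration} gives $r\ge0$ on $U$. By \eqref{eq:sign}, $\mu$ does not leave $U$ and $\mu'$ does not enter it. Computing $q(U)$ from each flow gives
\[
r(U)+(\text{flow of $\mu$ entering }U)=-(\text{flow of $\mu'$ leaving }U).
\]
All three terms must vanish. So $y\notin U$, and neither flow enters or leaves $U$.

Let $E=\{\sigma=0\}\setminus B$. By \eqref{eq:sign} and the previous paragraph, $\mu'$ could enter $E$ only from $\{\sigma=0\}\cap B$. Such an arc would be tight at $p$ and leave $B$, which is impossible. Hence $q(E)\le0$. Similarly, $\mu$ could leave $E$ only by entering $B$, which it does not do. Hence $r(E)\le q(E)\le0$. As $r\ge0$ outside $B$, we get $y\notin E$. Since also $y\notin B$, we have $\sigma_y=1$, that is, $p'_y>p_y=u_y$.
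\done

For $t>u_y$, let $a^t$ be $\ell$ with its $y$-coordinate replaced by $t$. If $\hat a^t\le b$, Lemma \ref{lem:hat} would put $\hat a^t$ in $K$, contrary to $t>u_y$. So some node $w$ has $\hat a^t_w>b_w$. Since $\hat a^t$ is nondecreasing in $t$ and $\Z$ is finite, one node $w$ works for all $t>u_y$. By Lemmas \ref{lem:up} and \ref{lem:hat}, every equilibrium price in $J$ then belongs to
\[
\{p'\in P\cap J:p'\ge\ell,\ p'_w>b_w\}.
\]
This is a sublattice, and it is compact because $S_w\cap J_w$ has finitely many components. If it is empty, there is no equilibrium in $J$. Otherwise, we replace $\ell$ by its least element and repeat. Each repetition moves $\ell_w$ to a higher component and lowers no coordinate of $\ell$. There are therefore at most $\sum_z(N_z-1)$ repetitions.

\begin{thebibliography}{99}

\bibitem{ADG} A. Alkan, G. Demange and D. Gale. Fair allocation of indivisible goods and criteria of justice. \emph{Econometrica}, 59(4):1023--1039, 1991.

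\bibitem{AS} T. Andersson and L.-G. Svensson. Non-manipulable house allocation with rent control. \emph{Econometrica}, 82(2):507--539, 2014.

\bibitem{CDG} N. Chen, X. Deng and A. Ghosh. Competitive equilibria in matching markets with budgets. arXiv:1004.2565, 2010.

\bibitem{DG} G. Demange and D. Gale. The strategy structure of two-sided matching markets. \emph{Econometrica}, 53(4):873--888, 1985.

\bibitem{Dreze} J. H. Dr\`eze. Existence of an exchange equilibrium under price rigidities. \emph{International Economic Review}, 16(2):301--320, 1975.

\bibitem{FJJT} T. Fleiner, R. Jagadeesan, Z. Jank\'o and A. Teytelboym. Trading networks with frictions. \emph{Econometrica}, 87(5):1633--1661, 2019.

\bibitem{FF} L. R. Ford and D. R. Fulkerson. \emph{Flows in Networks}. Princeton University Press, 1962.

\bibitem{GSVa} A. Galichon, L. Samuelson and L. Vernet. Monotone comparative statics for equilibrium problems. arXiv:2207.06731, 2022.

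\bibitem{GSVb} A. Galichon, L. Samuelson and L. Vernet. The existence of equilibrium flows. arXiv:2209.04426, 2022.

\bibitem{Hall} P. Hall. On representatives of subsets. \emph{Journal of the London Mathematical Society}, 10(1):26--30, 1935.

\bibitem{Herings} P. J.-J. Herings. Equilibrium and matching under price controls. \emph{Journal of Economic Theory}, 177:222--244, 2018.

\bibitem{NS} G. N\"oldeke and L. Samuelson. The implementation duality. \emph{Econometrica}, 86(4):1283--1324, 2018.

\bibitem{Ore} O. Ore. Graphs and matching theorems. \emph{Duke Mathematical Journal}, 22(4):625--639, 1955.

\bibitem{Shostak} R. Shostak. Deciding linear inequalities by computing loop residues. \emph{Journal of the ACM}, 28(4):769--779, 1981.

\bibitem{TY} D. Talman and Z. Yang. A dynamic auction for differentiated items under price rigidities. \emph{Economics Letters}, 99(2):278--281, 2008.

\end{thebibliography}

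\end{document}
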